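# THE DIRECTIONALLY LIPSCHITZIAN SUM RULE: A SHORT PROOF AND A MISSING HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## Abstract

Rockafellar's sum theorem estimates the subderivatives and subgradients of $f_1+f_2$ on a locally convex space, when $f_2$ is directionally Lipschitzian and an interiority condition holds. Its usual proof depends on a structure theorem for directionally Lipschitzian functions and on the sum theorem of convex analysis.

This paper gives a short proof from the definitions and the Hahn–Banach theorem. The original argument tacitly assumes a splitting property of epigraphs, which holds, for instance, if both functions are lower semicontinuous at the point or one is continuous there. Under this assumption every conclusion is proved in its original generality. Without it, the assertions about weak\*-closedness and about regular functions having subgradients remain true, and an example in the plane shows that all the others fail.

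## 1. Introduction

Throughout, $E$ is a real locally convex Hausdorff space with dual $E^*$. Functions take values in $[-\infty,+\infty]$, and a sum is $+\infty$ whenever one of its terms is. A function $f$ that is finite at $x$ has a *subderivative* $f^{\uparrow}(x;\cdot)$ and a set $\partial f(x)\subset E^*$ of *subgradients* (see § 2). Our subject is the pair of rules

$$(f_1+f_2)^{\uparrow}(x;y)\leqslant f_1^{\uparrow}(x;y)+f_2^{\uparrow}(x;y)\quad\text{for all }y, \tag{1.1}$$

$$\partial(f_1+f_2)(x)\subset\partial f_1(x)+\partial f_2(x). \tag{1.2}$$

The convex case was treated by Rockafellar [**8**] and the locally Lipschitzian case by Clarke [**2**]. The main theorem of Rockafellar's paper [**9**, Theorem 2] unites the two. It asserts (1.1) and (1.2) when $f_2$ is directionally Lipschitzian at $x$ and

$$\{y\mid f_1^{\uparrow}(x;y)<\infty\}\cap\operatorname{int}\{y\mid f_2^{\uparrow}(x;y)<\infty\}\neq\emptyset. \tag{1.3}$$

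It also asserts that the right side of (1.2) is weak\*-closed, and it gives conditions for equality.

The proof in [**9**] rests on a structure theorem [**10**, Theorem 3]: on the interior of its domain, $f_2^{\uparrow}(x;\cdot)$ is continuous and agrees with a second, more uniform, directional derivative. This gives (1.1) on the set (1.3). A continuity property of convex functions along segments extends the inequality to other directions, and the convex sum theorem then yields (1.2). The same plan is followed in Clarke's book [**3**, § 2.9] and, for subgradients at infinity, by Nguyen and Pham [**7**]. Other routes go through approximate subdifferentials (Jourani and Thibault [**6**]) or tangential transversality (Bivas, Krastanov, and Ribarska [**1**]). These cover further classes of functions, but they need a Banach space and more preparation.

The proof given here uses instead the shifted inequality

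$$(f_1+f_2)^{\uparrow}(x;y)\leqslant f_1^{\uparrow}(x;y)+f_2^{\uparrow}(x;y-\varepsilon w)+\varepsilon c, \tag{1.4}$$

where $w$ is a single direction in which $f_2$ is Lipschitzian, with bound $c$. One moves in the first epigraph in a direction close to $y$, and in the second in a direction close to $y-\varepsilon w$. The gap left between the two points has direction close to $\varepsilon w$, so the Lipschitz property closes it exactly. This works for every $y$ and every $\varepsilon>0$, and (1.1) follows in one line. The structure theorem, the second derivative, and continuity along segments all drop out. For (1.2), a direct use of the Hahn–Banach theorem replaces the convex sum theorem and needs no separate treatment of the value $-\infty$.

The statement in [**9**] requires one correction. Just after formula (4.9) there, points of $\operatorname{epi}(f_1+f_2)$ near $(x,f_1(x)+f_2(x))$ are decomposed into points of the two epigraphs near $(x,f_1(x))$ and $(x,f_2(x))$. This is not always possible, and § 5 shows that **the theorem as printed is false**. We therefore make this *splitting* property an explicit hypothesis for (1.1), (1.2), and (1.4). Regularity of the sum will serve in its place. One or the other holds in all the convex, Lipschitzian, and indicator cases to which the theorem is applied in [**9**].

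Several ingredients are borrowed. Proposition 1 is a form of the sequential description of Clarke's tangent cone (Hiriart-Urruty [**5**]; for nets, cf. Thibault [**12**]), and Proposition 2 is contained in [**10**]. Both are proved below. The idea that a Lipschitz step absorbs the error of a tangential step comes from the theory of hypertangents in [**10**] and [**3**, § 2.4]; here it is applied to the discrepancy between two different epigraphs. The Hahn–Banach argument is the customary one for sandwich theorems (cf. [**11**]), and the equality cases are handled as in [**9**]. Splitting is an instance of the known relative openness condition for linear images of tangent cones; see [**4**, Definition 2.1 and Lemma 2.2], where the argument is credited to Giner.

## 2. Subderivatives and test nets

Let $f$ be finite at $x$, and let $\mathcal N(y)$ be the family of neighbourhoods of $y$. As in [**9**, (2.3) and (2.4)],

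$$f^{\uparrow}(x;y)=\sup_{Y\in\mathcal N(y)}\ \limsup_{\substack{(x',\alpha')\to(x,f(x))\\ \alpha'\geqslant f(x'),\ t\downarrow0}}\ \inf_{y'\in Y}\frac{f(x'+ty')-\alpha'}{t}, \tag{2.1}$$

$$\partial f(x)=\{z\in E^*\mid\langle y,z\rangle\leqslant f^{\uparrow}(x;y)\text{ for all }y\}. \tag{2.2}$$

A *test net* for $f$ is a net $(x_i,\alpha_i,t_i)\to(x,f(x),0)$ in $E\times\mathbf R\times\mathbf R$ with $f(x_i)\leqslant\alpha_i$ and $t_i>0$. We do not relabel subnets.

PROPOSITION 1. *For $y\in E$ and $\beta\in\mathbf R$, each of the following statements implies the next:*

(a) $f^{\uparrow}(x;y)<\beta$;

(b) *every test net for $f$ has a subnet along which there are vectors $y_i\to y$ with*

$$f(x_i+t_iy_i)\leqslant\alpha_i+t_i\beta; \tag{2.3}$$

(c) $f^{\uparrow}(x;y)\leqslant\beta$.

*Proof.* Under (a), each $Y\in\mathcal N(y)$ contains a solution of (2.3) for all sufficiently large $i$. The pairs $(i,Y)$ for which it does, ordered by increasing $i$ and decreasing $Y$, therefore index a subnet. Choosing a solution in $Y$ for each pair gives (b).

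If (c) fails, there are a neighbourhood $Y$ and a test net along which the infimum in (2.1) always exceeds $\beta$. Then (2.3) never has a solution in $Y$, so (b) fails. ∎

The usefulness of (2.3) is that it makes $(x_i+t_iy_i,\ \alpha_i+t_i\beta,\ t_i)$ *another test net*, from which a further step can be taken.

PROPOSITION 2. *The function $l=f^{\uparrow}(x;\cdot)$ is positively homogeneous, lower semicontinuous, and subadditive, with $l(0)\leqslant0$. The set $\partial f(x)$ is non-empty if and only if $l(0)\neq-\infty$.*

*Proof.* Rescaling $t$ in (2.1) gives homogeneity, and the choice $y'=0$ gives $l(0)\leqslant0$. If $l(y)>\beta$, some open $Y$ in (2.1) witnesses this, and the same $Y$ shows that $l>\beta$ throughout $Y$. So $l$ is lower semicontinuous.

If $l(y)<\beta$ and $l(u)<\gamma$, two successive steps from any test net give, along a subnet, $y_i\to y$ and $u_i\to u$ with

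$$f(x_i+t_iy_i+t_iu_i)\leqslant\alpha_i+t_i\beta+t_i\gamma.$$

Hence $l(y+u)\leqslant\beta+\gamma$, and $l$ is subadditive.

If $l(0)\neq-\infty$, then $l(0)=0$ by homogeneity. Separating $(0,-1)$ from the closed convex cone $\operatorname{epi}l$, we get $z\in E^*$ and $\mu>0$ with $\langle y,z\rangle\leqslant\mu\beta$ for all $(y,\beta)\in\operatorname{epi}l$. Thus $z/\mu\in\partial f(x)$. The converse is clear from (2.2). ∎

The function $f$ is *directionally Lipschitzian* at $x$ if there are a vector $w$, an open set $W\ni w$, and a real number $c$ such that

$$f(x'+tw')\leqslant\alpha'+tc\quad\text{for all }w'\in W \tag{2.4}$$

whenever $(x',\alpha',t)$ is close enough to $(x,f(x),0)$ with $f(x')\leqslant\alpha'$ and $t>0$. This is condition (2.13) of [**9**] written out. It remains true if $w$, $W$, and $c$ are all multiplied by the same positive number. Taking $y'=y$ in (2.1), we also see that

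$$f^{\uparrow}(x;y)\leqslant c\quad\text{for all }y\in W. \tag{2.5}$$

## 3. Regularity and splitting

Put

$$f^{-}(x;y)=\liminf_{y'\to y,\ t\downarrow0}\frac{f(x+ty')-f(x)}{t}. \tag{3.1}$$

Proposition 1, applied to the test net $(x,f(x),1/n)$, shows that $f^{-}(x;y)\leqslant f^{\uparrow}(x;y)$. When equality holds for all $y$, the function $f$ is *subdifferentially regular* at $x$, or *regular* for short.

Let $f_1$ and $f_2$ be finite at $x$. We say that their sum *splits at $x$* if, for every test net $(x_i,\alpha_i,t_i)$ for $f_1+f_2$, one can eventually write $\alpha_i=\alpha_i^1+\alpha_i^2$ in such a way that $(x_i,\alpha_i^k,t_i)$ is a test net for $f_k$ ($k=1,2$). This is the property taken for granted after (4.9) in [**9**].

PROPOSITION 3. *The sum splits at $x$ in each of the following cases:*

(a) *both functions are lower semicontinuous at $x$;*

(b) *one of them is continuous at $x$ relative to the set where it is less than $+\infty$.*

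*Proof.* By symmetry, we may suppose that the function in (b) is $f_2$. It suffices to show that $f_2(x_i)\to f_2(x)$, for then we can take $\alpha_i^2=f_2(x_i)$ and $\alpha_i^1=\alpha_i-f_2(x_i)$. Since $f_1(x_i)+f_2(x_i)\leqslant\alpha_i$, neither term is $+\infty$, and this settles (b). In case (a), both terms are eventually finite and

$$\limsup f_2(x_i)\leqslant\lim\alpha_i-\liminf f_1(x_i)\leqslant f_2(x)\leqslant\liminf f_2(x_i).\qquad∎$$

## 4. The sum rule

THEOREM. *Let $f_1,f_2\colon E\to[-\infty,+\infty]$ be finite at $x$, let $f_2$ be directionally Lipschitzian at $x$, and assume* (1.3).

(a) *If $f_1+f_2$ splits at $x$, or is regular at $x$, then* (1.1) *and* (1.2) *hold. If in addition $f_1$ and $f_2$ are regular at $x$, then* (1.2) *is an equality.*

(b) *Whether or not the sum splits, $\partial f_1(x)+\partial f_2(x)$ is weak\*-closed.*

(c) *Suppose that $f_1$ and $f_2$ are regular at $x$ and that neither $f_1^{\uparrow}(x;0)$ nor $f_2^{\uparrow}(x;0)$ is $-\infty$ (equivalently, both functions have subgradients at $x$). Then $f_1+f_2$ splits and is regular at $x$, and both* (1.1) *and* (1.2) *are equalities.*

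*Proof.* Write $f_0=f_1+f_2$ and $l_k=f_k^{\uparrow}(x;\cdot)$. Fix $v$ in the set (1.3), and take $w,W,c$ as in (2.4) for $f_2$. After multiplying $w,W,c$ by a small positive number, we have $l_2(v-w)<\infty$. Fix real numbers

$$a\geqslant l_1(v),\qquad b\geqslant l_2(v-w).$$

*The subderivative inequality.* Suppose that the sum splits. To prove (1.4), let $\varepsilon>0$ and take real numbers $\beta_1>l_1(y)$ and $\beta_2>l_2(y-\varepsilon w)$; if there are none, (1.4) is trivial. Split an arbitrary test net for $f_0$. Proposition 1, used once for each function, gives a subnet and vectors $y_i\to y$ and $u_i\to y-\varepsilon w$ with

$$f_1(x_i+t_iy_i)\leqslant\alpha_i^1+t_i\beta_1,\qquad f_2(x_i+t_iu_i)\leqslant\alpha_i^2+t_i\beta_2. \tag{4.1}$$

Eventually $y_i-u_i\in\varepsilon W$. So (2.4), scaled by $\varepsilon$ and applied along the test net $(x_i+t_iu_i,\ \alpha_i^2+t_i\beta_2,\ t_i)$, eventually gives

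$$f_2(x_i+t_iy_i)\leqslant\alpha_i^2+t_i(\beta_2+\varepsilon c).$$

Adding the first inequality of (4.1), we obtain

$$f_0(x_i+t_iy_i)\leqslant\alpha_i+t_i(\beta_1+\beta_2+\varepsilon c). \tag{4.2}$$

Hence $l_0(y)\leqslant\beta_1+\beta_2+\varepsilon c$ by Proposition 1, which proves (1.4). If instead $f_0$ is regular, we use only the test net $(x,f_0(x),1/n)$, which splits with $\alpha_n^k=f_k(x)$. Then (4.2) gives the same bound for $f_0^{-}(x;y)=l_0(y)$.

Now apply (1.4) at $y+\varepsilon v$. By Proposition 2,

$$l_0(y+\varepsilon v)\leqslant l_1(y+\varepsilon v)+l_2(y+\varepsilon(v-w))+\varepsilon c\leqslant l_1(y)+l_2(y)+\varepsilon(a+b+c).$$

As $\varepsilon\downarrow0$, the lower semicontinuity of $l_0$ yields (1.1).

*The subgradients.* We show, with no assumption of splitting or regularity, that

$$\partial f_1(x)+\partial f_2(x)=\{z\in E^*\mid\langle y,z\rangle\leqslant l_1(y)+l_2(y)\text{ for all }y\}. \tag{4.3}$$

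This proves (b). It also shows that (1.1) implies (1.2), and that equality in (1.1) implies equality in (1.2).

The inclusion $\subset$ is clear. Given $z$ in the right side, define

$$p(u)=\inf_{y\in E}\{l_1(y)+l_2(y+u)-\langle y,z\rangle\}. \tag{4.4}$$

Then $p(0)\geqslant0$, and $p$ inherits subadditivity and positive homogeneity from $l_1$ and $l_2$. For $u$ in the neighbourhood $W-w$ of $0$, the choice $y=v$ and (2.5) give

$$p(u)\leqslant l_1(v)+l_2(v-w)+l_2(w+u)-\langle v,z\rangle\leqslant a+b+c-\langle v,z\rangle.$$

So $p<\infty$ everywhere by homogeneity, and $0\leqslant p(u)+p(-u)$ then shows that $p$ is finite. By the Hahn–Banach theorem, the finite sublinear function $p$ majorizes a linear functional $z_2$. This functional is continuous, being bounded above on $W-w$. Taking $y=0$ and $y=-u$ in (4.4), and recalling that $l_k(0)\leqslant0$, we find

$$\langle u,z_2\rangle\leqslant l_2(u),\qquad\langle-u,z-z_2\rangle\leqslant l_1(-u)\qquad\text{for all }u.$$

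Thus $z_2\in\partial f_2(x)$ and $z-z_2\in\partial f_1(x)$, proving (4.3).

*The cases of equality.* Assume the hypotheses of (c), whose two forms are equivalent by Proposition 2. For $k=1,2$, the function $f_k^{-}(x;\cdot)=l_k$ has a linear minorant. In particular $f_k^{-}(x;0)>-1$, so there is $Y\in\mathcal N(0)$ such that $f_k\geqslant f_k(x)-t$ on $x+tY$ for all small $t>0$. Both functions are therefore lower semicontinuous at $x$. The sum splits by Proposition 3, and (1.1) holds. Since the lower limits $f_1^{-}(x;y)$ and $f_2^{-}(x;y)$ are not $-\infty$, they can be added:

$$l_1(y)+l_2(y)=f_1^{-}(x;y)+f_2^{-}(x;y)\leqslant f_0^{-}(x;y)\leqslant l_0(y)\leqslant l_1(y)+l_2(y).$$

Equality holds throughout, which proves (c).

The last assertion of (a) follows from (c) when $\partial f_1(x)$ and $\partial f_2(x)$ are non-empty. Otherwise the right side of (1.2) is empty, and the inclusion is already an equality. ∎

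COROLLARY. *All the assertions of* [**9**, Theorem 2] *hold if, besides the hypotheses stated there, both functions are lower semicontinuous at $x$, or one is continuous at $x$, or one is the indicator of a set.*

*Proof.* The sum splits by Proposition 3. ∎

REMARK. Corollaries 2 and 3 in § 4 of [**9**], and Theorems 3–7 there, use the sum theorem only when one summand is Lipschitzian or an indicator. In Corollary 1 of that section the sum is convex, hence regular [**9**, Proposition 3], so part (a) applies without any semicontinuity. None of these applications needs a new hypothesis. The first assertion of Corollary 4 of that section, a finite-dimensional restatement of the theorem, inherits the hypothesis in (a).

## 5. Failure without splitting

Parts (b) and (c) hold under the hypotheses printed in [**9**]. We now show that all three conclusions of (a) can fail under those hypotheses. Take $E=\mathbf R^2$ with coordinates $(\xi,\eta)$, and let $x=0$ and $v=(1,0)$. We keep the notation $f_0$ and $l_k$, and put $x_n=(1/n,1/n)$ and $t_n=1/n^2$. For bounded $Y$, the set $x_n+t_nY$ eventually lies in the open positive quadrant $Q$.

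EXAMPLE 1. With $\operatorname{sgn}0=0$, let

$$f_1(\xi,\eta)=|\operatorname{sgn}\eta|,\qquad f_2(\xi,\eta)=-\operatorname{sgn}\xi.$$

In a test net for $f_1$ we eventually have $\alpha_i<1$, so $x_i$ lies on the axis $L=\{\eta=0\}$, where $f_1$ vanishes. Hence $l_1\leqslant0$ on $L$. On the other hand, $f_1^{-}(0;\cdot)$ is $0$ on $L$ and $+\infty$ elsewhere. Therefore $f_1$ is regular at $0$, and $l_1$ is the indicator of $L$.

If $f_2(x')\leqslant\alpha'<1$, then $x'$ lies in $\{\xi\geqslant0\}$, so $f_2(x'+tw')=-1$ for all $t>0$ and all $w'$ in $W=\{\xi>0\}$. Thus $f_2$ is directionally Lipschitzian at $0$, and $l_2=-\infty$ on $W$, hence also on its closure. On $\{\xi<0\}$ we have $f_2^{-}(0;\cdot)=+\infty$. So $f_2$ is regular at $0$ as well, and $v$ belongs to the set (1.3).

However, $f_0$ vanishes on $Q$, and the test net $(x_n,0,t_n)$ shows that $l_0\geqslant0$ everywhere. Consequently

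$$l_0(v)\geqslant0>-\infty=l_1(v)+l_2(v),\qquad 0\in\partial f_0(0),\qquad\partial f_1(0)+\partial f_2(0)=\emptyset.$$

This contradicts (1.1), (1.2), and the equality in (1.2) for regular summands.

EXAMPLE 2. The rules (1.1) and (1.2) can also fail when both functions have subgradients. Let

$$f_1(\xi,\eta)=(1+\xi)|\operatorname{sgn}\eta|,\qquad f_2(\xi,\eta)=-\max\{\operatorname{sgn}\xi,0\}.$$

Near $0$ we have $f_1\geqslant\frac12$ off $L$, so $l_1$ is again the indicator of $L$. The function $f_2$ is a non-increasing function of $\xi$, so (2.4) holds with $W=\{\xi>0\}$ and $c=0$. The test net $(-x_n,0,t_n)$ gives $l_2\geqslant0$. Hence $v$ belongs to the set (1.3), $l_1(v)=l_2(v)=0$, and $0$ is a subgradient of both functions.

On $Q$ we have $f_0(\xi,\eta)=\xi$, and the test net $(x_n,1/n,t_n)$ gives $l_0(y)\geqslant\langle y,v\rangle$ for all $y$. Thus (1.1) fails at $y=v$. Moreover $v\in\partial f_0(0)$, whereas every $z\in\partial f_1(0)+\partial f_2(0)$ satisfies $\langle v,z\rangle\leqslant0$. So (1.2) fails too.
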